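# Asymmetric Independence Rules Out Hidden Confounding on Path Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manten, Casolo, Mogensen and Kilbertus study an asymmetric independence relation between past and future path segments of a stochastic differential equation (SDE), and show that E-separation in the dependency graph implies it. We ask what such an independence says about interventions when faithfulness is not assumed. We consider diffusions in which treatment and covariates receive bounded, additive inputs, analytic in the case of the treatment. The graph may have cycles and any finite number of hidden nodes. We prove that if the past of the outcome is independent of the future of the treatment in this sense, at a single cut of the time interval, then conditioning on the treatment path equals intervening on it. The converse holds when the covariates are not descendants of the treatment. No parameter values are excluded. Without covariates, it follows that the cut is immaterial, that a one-way dependence certifies a directed path, and that confounding can be tested uniformly over compact families of networks. The result fails for linear interactions: we give a three-dimensional SDE whose independences reverse an edge at every cut.

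## 1 Introduction and Related Work

Suppose that the activity of one gene, neuron or market helps to predict another, but not conversely. It is tempting to conclude that the first drives the second. The standard objection is that a hidden process may drive both. For static variables, the observed distribution cannot settle the matter (Pearl, 2009, Chapter 6). Constraint-based methods proceed by assuming faithfulness, which declares that no independence results from a cancellation (Spirtes et al., 2000). This does not exclude near-cancellations, which prevent uniformly valid inference (Robins et al., 2003).

For SDEs, Manten et al. (2025a) test independence between past and future path segments. Manten et al. (2025b) organize these statements into an asymmetric independence model and prove a global Markov property for E-separation, allowing cycles and hidden coordinates. Kempf et al. (2026) refine E-separation to W-separation and characterize its equivalence classes. Boeken and Mooij (2026) derive a do-calculus, and a Markov property for Granger non-causality, from graphical separations. These results lead from the graph to the distribution. Using them to pass from an observed independence to a causal effect requires faithfulness.

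A similar gap is familiar in discrete time. Sims (1972) proposed the absence of feedback, in the sense of Granger (1969), as a test of exogeneity. It does not in general imply structural exogeneity (Cooley and LeRoy, 1985). Causal readings therefore assume a form of exogeneity (White and Lu, 2010) or faithfulness (Mastakouri et al., 2021).

The closest work in spirit restricts the mechanisms. Entner et al. (2012) test for confounding in static linear non-Gaussian models. Geiger et al. (2015) identify direct effects in linear autoregressions with hidden components. Their exact identification result needs non-Gaussian noise, a genericity condition, and at most as many hidden as observed components. Bodik and Pasche (2024) obtain robustness to confounding for a notion of causality in extremes, under tail assumptions.

In this paper, we ask whether the asymmetric independence of Manten et al. (2025b) can certify a causal effect by itself. We show that it can when interactions saturate. The criterion **(i)** needs no faithfulness (unlike the graphical route); **(ii)** covers nonlinear systems with feedback (unlike Entner et al., 2012); **(iii)** needs neither genericity nor a bound on the number of hidden coordinates (unlike Geiger et al., 2015); and **(iv)** gives uniform error guarantees on compact model families. To our knowledge, no earlier criterion for hidden confounding in SDEs has these properties.

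## 2 Stochastic Differential Equations, Interventions, and Independence

**Data generating process.** We consider
$$dX_t=\mu(X_t)\,dt+dW_t$$
with scalar coordinates indexed by a finite set $V$. The initial values and Brownian motions are jointly independent. The dependency graph has an edge $i\to j$ if $\mu^j$ depends on $x^i$.

Fix disjoint sets $A,B,C\subseteq V$, called *treatment*, *outcome* and *covariates*. Only $C$ may be empty, and all other coordinates may be hidden. Put $S=A\cup C$, $Z=X^S$ and $Y=X^{V\setminus S}\in\mathbb R^n$, so that $Y^B=X^B$. We assume the following.

**(A1)** The system has the form
$$dZ_t=\big(f(Z_t)+g(Y_t)\big)dt+dW^S_t,\qquad dY_t=\big(-\nabla U(Y_t)+\beta(Z_t,Y_t)\big)dt+dW^{V\setminus S}_t .$$
Here $f$ is Lipschitz, and $\beta$ is bounded and Lipschitz. The function $U$ is smooth, its derivatives of each order at least two are bounded, and $m(dy)\propto e^{-2U(y)}dy$ is a probability measure.

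**(A2)** The input $g$ is $C^2$, and $g$, $Dg$, $D^2g$ and $Dg\,\nabla U$ are bounded. The input $g^A=(g_i)_{i\in A}$ of the treatment is real-analytic.

**(A3)** $Y_0$ is bounded. More generally, we allow $Y_0=Y_0'+D$, where $D$ is bounded and $Y'_0$ has a bounded density with respect to $m$.

These assumptions do not restrict the graph. They hold, for every choice of $A,B,C$, in networks
$$dX^k_t=\Big(-\gamma_kX^k_t+\sum_{j\in V}w_{kj}\tanh(\alpha_{kj}X^j_t+\tau_{kj})\Big)dt+dW^k_t,\qquad\gamma_k\ge0,\tag{1}$$
with bounded initial values. To see this, take $U(y)=\sum_k\big(\gamma_ky_k^2/2+\sqrt{1+y_k^2}\big)$.

**Asymmetric independence.** Let $s,h>0$ and $T=s+h$. In the notation of Manten et al. (2025b), the statement we study is $X^B\perp\!\!\!\perp^+_{s,h}X^A\mid X^{A\cup C}$, that is,
$$X^B_{[0,s]}\ \perp\!\!\!\perp\ (X^A_t-X^A_s)_{t\in[s,T]}\ \Big|\ X^A_{[0,s]},\,X^C_{[0,T]}.\tag{2}$$
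As in Kempf et al. (2026), past segments include their initial values.

**Interventions.** For a continuous path $a$, the intervention $\mathrm{do}(X^A=a)$ deletes the equations of $A$ and substitutes $a$ into the others. Let $\mathcal Z$ be the set of continuous paths $z:[0,T]\to\mathbb R^S$ that start in the support of $Z_0$.

**Lemma 2.1.** *The conditional laws*
$$P^z=\operatorname{Law}(Y_{[0,T]}\mid Z_{[0,T]}=z),\qquad Q^z=\operatorname{Law}\big(Y_{[0,T]}\mid \mathrm{do}(X^A=z^A),\,X^C_{[0,T]}=z^C\big)$$
*have unique versions that are continuous in total variation on $\mathcal Z$.*

We write $P^z_B$ and $Q^z_B$ for the marginals of $Y^B$. All proofs are in Appendix A.

**Definition 2.2 (Unconfoundedness).** The effect of $A$ on $B$ is *unconfounded given $C$ on $[0,T]$* if $P^z_B=Q^z_B$ for all $z\in\mathcal Z$.

This is the conclusion of the second rule of the do-calculus. If $C$ contains no descendant of $A$, it yields the adjustment formula
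$$\mathbb P\big(X^B\in\cdot\mid\mathrm{do}(X^A=a)\big)=\int P^{(a,z^C)}_B(\cdot)\ \mathbb P(X^C\in dz^C)$$
for every $a$ starting in the support of $X_0^A$.

## 3 An Independence Criterion for Unconfoundedness

### 3.1 The Main Result

**Theorem 3.1 (Asymmetric independence excludes confounding).** *Assume (A1)–(A3).*

1. *If (2) holds for one $s\in(0,T)$, then the effect of $A$ on $B$ is unconfounded given $C$ on $[0,T]$. Moreover, the paths $Y^B_{[0,T]}$ and $g^A(Y)_{[0,T]}$ are independent under $P^z$ and under $Q^z$, for every $z\in\mathcal Z$.*
2. *Conversely, if the effect is unconfounded given $C$ on $[0,T]$ and $C$ contains no descendant of $A$, then (2) holds for every $s\in(0,T)$.*

The hypothesis of part 1 concerns observed coordinates only. Its conclusion says that, given the covariates, the outcome under any intervention is independent of the entire input $g^A(Y)$ that the treatment would have received.

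### 3.2 Why Saturation Prevents Cancellation

Bayes' formula turns (2) into an identity between integrals over hidden paths. By varying the treatment path, we can tilt these integrals by $e^{\zeta\Xi}$. Here $\zeta$ is complex, and $\Xi$ is a linear combination of increments of a process with the same martingale part as $g^A(Y)$. We show that (2) forbids poles in the tilted mean of the outcome. The following lemma then applies.

**Lemma 3.2.** *Let $\varphi$ and $\Xi$ be bounded real random variables. If $\zeta\mapsto\mathbb E[\varphi e^{\zeta\Xi}]/\mathbb E[e^{\zeta\Xi}]$ extends to an entire function, then it is constant.*

This is false for Gaussian $\Xi$, whose Laplace transform has no zeros. Entire functions play a similar role in classical characterizations of the normal law (Kagan et al., 1973).

It remains to recover the input from its martingale part.

**Lemma 3.3.** *Let $G:\mathbb R^n\to\mathbb R$ be bounded and real-analytic. Let $Y$ be a continuous semimartingale with $[Y^i,Y^j]_t=\delta_{ij}t$, such that $Y_t$ has a density for $t>0$. If $\xi-G(Y)$ is continuous, adapted and of finite variation, then the path $G(Y)$ is almost surely a function of the path $\xi$.*

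Boundedness is needed here too: for linear $G$, the martingale part of $G(Y)$ need not reveal its drift.

### 3.3 Asymmetry and the Choice of the Cut

**Corollary 3.4.** *Assume (A1)–(A3) with $C=\emptyset$. The following are equivalent:*

1. *$X^B\perp\!\!\!\perp^+_{s,h}X^A\mid X^A$ for some $s,h>0$;*
2. *the same holds for all $s,h>0$;*
3. *the effect of $A$ on $B$ is unconfounded on every interval $[0,T]$.*

*If these hold and the reverse statement $X^A\perp\!\!\!\perp^+_{s,h}X^B\mid X^B$ fails for some $s,h$, then the law of $X^B$ under $\mathrm{do}(X^A=a)$ depends on $a$. In particular, there is a directed path from $A$ to $B$.*

In the networks (1), therefore, no arrangement of hidden common causes can produce a one-way dependence on its own.

### 3.4 A Uniform Guarantee

Since Theorem 3.1 has no exceptional parameters, compactness makes it uniform. Fix $V,A,B,s,T$ and $K>0$, and let $C=\emptyset$. Let $\mathcal M$ be the family of networks (1) with $X_0=0$ and all parameters bounded by $K$ in absolute value. On $\mathcal M$, define
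$$\mathrm{bias}=\int\|P^a_B-Q^a_B\|_{TV}\ \mathbb P(X^A\in da),$$
$$\mathrm{dep}=\mathbb E\,\big\|\operatorname{Law}(X^B_{[0,s]}\mid X^A_{[0,T]})-\operatorname{Law}(X^B_{[0,s]}\mid X^A_{[0,s]})\big\|_{TV}.$$

**Proposition 3.5.** *For each $\varepsilon>0$ there is a $\delta>0$ such that $\mathrm{dep}<\delta$ implies $\mathrm{bias}<\varepsilon$ throughout $\mathcal M$. There are tests of $\mathrm{bias}=0$ against $\mathrm{bias}\ge\varepsilon$, based on $N$ independent paths of $(X^A,X^B)$, whose two error probabilities decay exponentially in $N$, uniformly over $\mathcal M$.*

## 4 Examples

**Faithfulness can fail under our assumptions.** Let $Y^1,Y^2$ be hidden independent Brownian motions. Start all coordinates at zero, and set
$$\mu^A=\tanh(y^1+y^2),\qquad\mu^B=\tanh(y^1-y^2)+\tanh(x^A).$$
The common hidden parents prevent E-separation. However, $Y^1+Y^2$ and $Y^1-Y^2$ are independent, so (2) holds with $C=\emptyset$. The graphical conclusion drawn from faithfulness is wrong here, while the interventional conclusion of Theorem 3.1 is correct.

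**Linear interactions can reverse an edge.**

**Proposition 4.1.** *Let $\Sigma=X^2+X^3$ and*
$$dX^1_t=\sqrt2\,\Sigma_t\,dt+dW^1_t,\qquad dX^2_t=-\Sigma_t\,dt+dW^2_t,\qquad dX^3_t=\Sigma_t\,dt+dW^3_t,$$
*with $X^1_0=X^2_0=0$ and $X^3_0\sim N(0,1)$. For all $s,h>0$, the statement $X^2\perp\!\!\!\perp^+_{s,h}X^1\mid X^1$ holds and $X^1\perp\!\!\!\perp^+_{s,h}X^2\mid X^2$ fails.*

The two tests show the pattern of an unconfounded edge $1\to2$. In fact $2\to1$, and node $1$ has no children. With $A=\{1\}$, $B=\{2\}$ and $U=\sum_k\sqrt{1+y_k^2}$, the only assumption violated is the boundedness of $g$ and $\beta$.

**Time-homogeneity is needed.** Let $Y^1$ be a hidden Brownian motion, start all coordinates at zero, and set
$$\mu^A=\tanh(Y^1_t)1_{\{t\le1/3\}},\qquad\mu^B=\tanh(Y^1_t)1_{\{t\ge2/3\}}.$$
At every cut, either the past of $B$ or the future of $A$ is pure noise, so (2) holds. Yet $X^A$ and $X^B$ are correlated, and neither affects the other.

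## 5 Discussion and Conclusion

For diffusions with saturating additive inputs, one statement in the asymmetric independence model decides whether adjustment for non-descendants is valid in the sense of Definition 2.2. The assumption that replaces faithfulness concerns the form of the mechanisms and leaves their parameters and graph free.

The proof uses constant nondegenerate noise and the additive form $f(z)+g(y)$. We do not know whether additivity or the analyticity of $g^A$ can be dropped. The constants in Proposition 3.5 come from compactness and are not explicit.

## References

- J. Bodik and O. C. Pasche (2024). Granger causality in extremes. arXiv:2407.09632.
- P. Boeken and J. M. Mooij (2026). Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.
- J. Bolton (1973). Transnormal systems. *Quarterly Journal of Mathematics* 24.
- J. M. C. Clark (1978). The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*.
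- T. F. Cooley and S. F. LeRoy (1985). Atheoretical macroeconometrics: a critique. *Journal of Monetary Economics* 16.
- D. Entner, P. O. Hoyer and P. Spirtes (2012). Statistical test for consistent estimation of causal effects in linear non-Gaussian models. *AISTATS*.
- P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*.
- C. W. J. Granger (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37.
- V. Jurdjevic (1997). *Geometric Control Theory*. Cambridge University Press.
- A. M. Kagan, Yu. V. Linnik and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- S. Kempf, N. Kilbertus and G. Manten (2026). Markov-equivalent conditional independence graphs on path spaces. arXiv:2611.20877.
- G. Manten, C. Casolo, E. Ferrucci, S. W. Mogensen, C. Salvi and N. Kilbertus (2025a). Signature kernel conditional independence tests in causal discovery for stochastic processes. *ICLR*.
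- G. Manten, C. Casolo, S. W. Mogensen and N. Kilbertus (2025b). An asymmetric independence model for causal discovery on path spaces. *CLeaR*; arXiv:2503.09859.
- A. A. Mastakouri, B. Schölkopf and D. Janzing (2021). Necessary and sufficient conditions for causal feature selection in time series with latent common causes. *ICML*.
- J. Pearl (2009). *Causality*, 2nd edition. Cambridge University Press.
- J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman (2003). Uniform consistency in causal inference. *Biometrika* 90.
- M. Rosenblum and J. Rovnyak (1994). *Topics in Hardy Classes and Univalent Functions*. Birkhäuser.
- C. A. Sims (1972). Money, income, and causality. *American Economic Review* 62.
- P. Spirtes, C. Glymour and R. Scheines (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.
- H. White and X. Lu (2010). Granger causality and dynamic structural systems. *Journal of Financial Econometrics* 8.

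## Appendix A. Proofs

### A.1 Weights and the Proof of Lemma 2.1

Under a reference measure with expectation $\mathbb E_0$, let $dY=-\nabla U(Y)dt+dW$, with the given initial law. Its generator is $L=\frac12\Delta-\nabla U\cdot\nabla$. Dot products are bilinear, and $K$ now denotes constants that may change from line to line.

A *control* is a pair $c=(b,v)$ of bounded measurable functions on $[0,T]\times\mathbb R^n$, with values in $\mathbb C^n$ and $\mathbb C$. Its weight is
$$\Lambda_{r,t}(c)=\exp\Big(\int_r^tb_\tau(Y_\tau)\cdot dW_\tau+\int_r^t\big(v_\tau-\tfrac12b_\tau\cdot b_\tau\big)(Y_\tau)\,d\tau\Big),\qquad\Lambda=\Lambda_{0,T}.$$
Each moment of $\Lambda_{r,t}(c)$ is bounded in terms of $T$ and $\|c\|_\infty$. This gives two facts.

- **(W1)** If uniformly bounded controls $c^N$ converge to $c$ for almost every $t$ and every $y$, then $\Lambda(c^N)\to\Lambda(c)$ in $L^1$. This follows from the Itô isometry and uniform integrability.
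- **(W2)** For bounded $\varphi$ and finitely many controls $c^j$, the expectation $\mathbb E_0[\varphi\Lambda(c+\sum_j\zeta_jc^j)]$ is entire in $(\zeta_j)$.

For $x\in\mathbb R^S$, define $c_x=(b_x,v_x)$ by
$$b_x=\beta(x,\cdot)-\nabla(x\cdot g),$$
$$v_x=\tfrac12|\nabla(x\cdot g)|^2-\beta(x,\cdot)\cdot\nabla(x\cdot g)-L(x\cdot g)-f(x)\cdot g-\tfrac12|g|^2 .$$
For a bounded path $z$, let $c[z]_t=c_{z_t}$. This is a control by (A1) and (A2).

**Proof of Lemma 2.1.** We use the integration by parts of Clark (1978). For continuous $z$ and $i\in S$, put
$$\mathcal E(z)=\exp\Big(\int_0^T\beta(z_t,Y_t)\cdot dW_t-\tfrac12\int_0^T|\beta(z_t,Y_t)|^2dt\Big),$$
$$\ell_i(z)=\exp\Big(\big[z^i_tg_i(Y_t)\big]_0^T-\int_0^Tz^i_t\,dg_i(Y_t)-\int_0^T\big(f_i(z_t)g_i(Y_t)+\tfrac12g_i(Y_t)^2\big)dt\Big).$$
Itô's formula gives
$$w(z):=\mathcal E(z)\prod_{i\in S}\ell_i(z)=e^{z_T\cdot g(Y_T)-z_0\cdot g(Y_0)}\Lambda(c[z]).\tag{3}$$

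Let $\tilde Z$ solve $d\tilde Z=f(\tilde Z)dt+dW^S$ from $Z_0$, independently of $Y$. By Girsanov's theorem and integration by parts, the law of the system has density $w(\tilde Z)$ with respect to this decoupled law. By Bayes' formula, $P^z$ is the reference law weighted by $w(z)$ and normalized. The same argument with $z^A$ frozen shows that $Q^z$ has weight $\mathcal E(z)\prod_{i\in C}\ell_i(z)$. Both are continuous by (W1).

The law of $Z$ is equivalent to that of $Z_0+W^S$, so its support is $\mathcal Z$. The corresponding statement holds for $X^C$ under each intervention. This gives uniqueness. ∎

The stochastic integral in $\ell_i(z)$ is a limit in probability of Riemann sums. Hence
$$\frac{dP^z}{dQ^z}\propto\prod_{i\in A}\ell_i(z)\quad\text{is a positive function of the path }g^A(Y).\tag{4}$$

### A.2 Proofs of Lemmas 3.2 and 3.3

We use Krein's theorem (Rosenblum and Rovnyak, 1994, Chapter 6) in the following form. Let $R\not\equiv0$ be entire and, in each of the half-planes $\operatorname{Re}\zeta>0$ and $\operatorname{Re}\zeta<0$, a quotient of bounded holomorphic functions. Then $R$ is of exponential type, and its type equals
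$$\max_\pm\ \limsup_{x\to+\infty}x^{-1}\log|R(\pm x)|.$$

**Proof of Lemma 3.2.** Let $R$ be the extension and let $|\Xi|\le K$. After multiplication by $e^{\mp K\zeta}$, the numerator and denominator are bounded on $\pm\operatorname{Re}\zeta>0$. On the real axis, $|R|\le\|\varphi\|_\infty$. By Krein's theorem, $R$ vanishes identically or has exponential type zero. By the Phragmén–Lindelöf principle, a function of exponential type zero that is bounded on a line is constant. ∎

The next proof follows straight lines normal to level sets, as in the theory of transnormal systems (Bolton, 1973).

**Proof of Lemma 3.3.** Assume that $G$ is not constant, and write $\Gamma(k,l)=\nabla k\cdot\nabla l$. Let $\mathcal W$ be the smallest real vector space that contains $G$ and is closed under $\Gamma$. Let $\mathcal W'$ be the span of all $\Gamma(k,l)$ with $k,l\in\mathcal W$.

Put $\mathcal N(y)=\{\nabla k(y):k\in\mathcal W\}$ and $r=\max_y\dim\mathcal N(y)$. Call $y$ *regular* if $\dim\mathcal N(y)=r$. The other points lie in the zero set of a nonzero analytic Gram determinant, so they form a null set.

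*Claim: if $y,y'$ are regular and all functions in $\mathcal W'$ agree at $y$ and $y'$, then $G(y)=G(y')$.*

Fix $k\in\mathcal W$ and $y_0\in\mathbb R^n$. By the inverse function theorem,
$$u\big(\tau,y+\tau\nabla k(y)\big)=k(y)+\tfrac\tau2|\nabla k(y)|^2$$
defines an analytic function near $(0,y_0)$. Differentiation gives $\nabla u(\tau,y+\tau\nabla k(y))=\nabla k(y)$ and $\partial_\tau u=-\frac12\Gamma(u,u)$. Thus $u=\sum_j\tau^jk_j$, where
$$k_0=k,\qquad(j+1)k_{j+1}=-\tfrac12\sum_{i=0}^j\Gamma(k_i,k_{j-i}).$$
The $k_j$ belong to $\mathcal W$ and do not depend on $y_0$. Along the line $y_\tau=y_0+\tau\nabla k(y_0)$ we obtain, for small $\tau$,
$$\nabla k(y_0)=\sum_j\tau^j\nabla k_j(y_\tau).\tag{5}$$
This has two consequences.

(a) For $l\in\mathcal W$, we have $\frac d{d\tau}l(y_\tau)=\sum_j\tau^j\Gamma(k_j,l)(y_\tau)$. By induction, each derivative of positive order of $G(y_\tau)$ at zero is the value at $y_0$ of a fixed element of $\mathcal W'$. Since $G$ is analytic along whole lines, the points in the claim satisfy
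$$G(y+\nabla k(y))-G(y)=G(y'+\nabla k(y'))-G(y').$$

(b) For $l_1,\dots,l_r\in\mathcal W$, the vectors $\nabla l_1(y_\tau),\dots,\nabla l_r(y_\tau),\nabla k(y_0)$ are linearly dependent for small $\tau$, by (5). By analyticity, they are dependent for all real $\tau$. Hence $\nabla k(y_0)\in\mathcal N(y_\tau)$ whenever $y_\tau$ is regular.

For $t>0$, let $y^t$ maximize $G(\cdot)-|\cdot-y|^2/(2t)$. A maximizer exists because $G$ is bounded, and it satisfies $y=y^t-t\nabla G(y^t)$. By (b), applied to $G$ at the point $y^t$, we have $y^t-y=\nabla k(y)$ for some $k\in\mathcal W$. Then (a) gives
$$G(y^t)-G(y)\le\sup G-G(y').$$
As $t\to\infty$, $G(y^t)\to\sup G$. Therefore $G(y')\le G(y)$, and the claim follows by symmetry.

Finally, $[k(Y),l(Y)]_t=\int_0^t\Gamma(k,l)(Y_\tau)d\tau$, and in such covariations $G(Y)$ may be replaced by $\xi$. By induction, $\xi$ determines $k(Y)$ for all $k$ in a countable spanning set of $\mathcal W'$. For $t>0$, the point $Y_t$ is almost surely regular. By the claim, two conditionally independent copies of $Y_t$ given $\xi$ have the same value of $G$. So $G(Y_t)$ is almost surely a function of $\xi$, and path continuity completes the proof. ∎

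### A.3 Analyticity in the Switching Times

**Lemma A.1.** *Let $c^0,\dots,c^k$ be controls that are polynomials in $t$ with bounded coefficients, and let $F_0,\dots,F_{k+1}$ be bounded and measurable. With $t_0=0$ and $t_{k+1}=T$, the function*
$$(t_1,\dots,t_k)\mapsto\mathbb E_0\Big[\prod_{j=0}^{k+1}F_j(Y_{t_j})\prod_{j=0}^k\Lambda_{t_j,t_{j+1}}(c^j)\Big]$$
*is real-analytic on $0<t_1<\dots<t_k<T$.*

**Proof.** The reference semigroup $e^{\tau L}$ is self-adjoint on $L^2(m)$, with Dirichlet form $\frac12\int|\nabla F|^2dm$. By the spectral theorem, $e^{\tau L}$ and $\nabla e^{\tau L}$ are holomorphic for $|\arg\tau|<\pi/4$, with norms at most $1$ and $K|\tau|^{-1/2}$.

For a polynomial control $c=(b,v)$, put $H_t=b_t\cdot\nabla+v_t$ and
$$\mathcal T_{r,t}F(y)=\mathbb E_0[\Lambda_{r,t}(c)F(Y_t)\mid Y_r=y].$$
By Cauchy–Schwarz, $|\mathcal T_{r,t}F|^2\le Ke^{(t-r)L}|F|^2$, so these operators are uniformly bounded on $L^2(m)$. Itô's formula for $\Lambda_{r,\tau}(c)\,(e^{(t-\tau)L}F)(Y_\tau)$ gives
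$$\mathcal T_{r,t}F=e^{(t-r)L}F+\int_r^t\mathcal T_{r,\tau}H_\tau e^{(t-\tau)L}F\,d\tau$$
for $F\in C_c^\infty$, and then by density for all $F\in L^2(m)$. Iteration yields
$$\mathcal T_{r,t}=\sum_{j\ge0}\int_{r<\tau_1<\dots<\tau_j<t}e^{(\tau_1-r)L}H_{\tau_1}e^{(\tau_2-\tau_1)L}\cdots H_{\tau_j}e^{(t-\tau_j)L}\,d\tau ,$$
since the $j$th term and the $j$th remainder have norm at most $K^{j+1}/\sqrt{j!}$. Substitute $\tau_i=r+(t-r)u_i$. Each term is then holomorphic in $(r,t)$ on $|\arg(t-r)|<\pi/4$, with the same kind of bound on bounded sets. So $\mathcal T_{r,t}$ is analytic for $r<t$.

Next fix $\epsilon>0$. We show that
$$\rho(F)=\mathbb E_0[F_0(Y_0)\Lambda_{0,\epsilon}(c^0)F(Y_\epsilon)]$$
is a bounded functional on $L^2(m)$. Write $Y_0=Y_0'+D$ as in (A3); for bounded $Y_0$, take $Y_0'$ uniform on a ball. Let $Y'$ be the reference diffusion started at $Y'_0$. The process $Y'_t+(1-t/\epsilon)D$ starts at $Y_0$, ends at $Y'_\epsilon$, and solves the reference equation with a bounded additional drift. The Girsanov density that removes this drift has all moments. Two applications of Hölder's inequality give
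$$|\rho(F)|\le K\big(\mathbb E_0|F(Y_\epsilon)|^{3/2}\big)^{2/3}\le K\big(\mathbb E_0|F(Y'_\epsilon)|^2\big)^{1/2}\le K\|F\|_{L^2(m)}.$$
The last step uses the invariance of $m$.

For $t_1>\epsilon$, the Markov property writes the function in the lemma as
$$\rho\big(\mathcal T^0_{\epsilon,t_1}F_1\mathcal T^1_{t_1,t_2}\cdots F_k\mathcal T^k_{t_k,T}F_{k+1}\big),$$
where $\mathcal T^j$ belongs to $c^j$. This is analytic, and $\epsilon$ was arbitrary. ∎

### A.4 Proof of Theorem 3.1

We first prove part 1. Fix $x_0$ in the support of $Z_0$ and $x_T\in\mathbb R^S$. For a bounded functional $\varphi$ of $Y$, put
$$\kappa=e^{x_T\cdot g(Y_T)-x_0\cdot g(Y_0)},\qquad\Psi_\varphi(c)=\mathbb E_0[\varphi\kappa\Lambda(c)].$$
Call a pair of controls $(c,c')$ *balanced* if
$$\Psi_\varphi(c)\Psi_1(c')=\Psi_\varphi(c')\Psi_1(c)\tag{6}$$
for every bounded continuous real functional $\varphi$ of $Y^B_{[0,s]}$. Limits as in (W1) preserve this property.

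**Step 1: The hypothesis gives balanced pairs.** By (2), $P^z(\varphi)$ is almost surely a function of $(z_{[0,s]},z^C)$. The law of $Z$ is equivalent to that of $Z_0+W^S$. Under the latter, the increments of $z^A$ after $s$ have full support and are independent of $(z_{[0,s]},z^C)$. By continuity,
$$P^z(\varphi)=P^{z'}(\varphi)\quad\text{whenever }z,z'\in\mathcal Z\text{ agree on }[0,s]\text{ and }z^C=z'^C.$$
Step functions with these two properties are bounded almost-everywhere limits of such continuous pairs with endpoints $x_0,x_T$. By (3), $(c[z],c[z'])$ is balanced for these step functions.

**Step 2: Affine combinations.** We enlarge the set of controls by convexity and limits, as is customary in geometric control (Jurdjevic, 1997). Let
$$M_0=\{(c_x,c_x):x\in\mathbb R^S\},\qquad M_1=\{(c_x,c_{x'}):x^C=x'^C\}.$$
By Step 1, every step function with values in $M_0$ on $[0,s]$ and in $M_1$ on $(s,T]$ is balanced. We claim that $M_0$ and $M_1$ may be replaced by their complex affine hulls.

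First take convex combinations. On each step, cycle $N$ times through the pairs being combined, with durations proportional to their coefficients. Let $c^N=(b^N,v^N)$ be either resulting control, and $c=(b,v)$ the corresponding combination. For a real control, Girsanov's theorem expresses $\Psi_\varphi(c)$ as the expectation of $\varphi\kappa\exp\int_0^Tv_t(Y_t)dt$ along the solution of
$$dY=(-\nabla U+b_t)(Y)dt+dW.$$
Along any continuous path, the time integrals of $b^N-b$ and $v^N-v$ tend to zero uniformly. The drifts are uniformly Lipschitz, so Gronwall's inequality gives pathwise uniform convergence of the solutions. By dominated convergence, $\Psi_\varphi(c^N)\to\Psi_\varphi(c)$. So convex combinations are balanced.

By (W2), both sides of (6) are entire in the affine coefficients. They agree on a product of real simplices, hence everywhere. This proves the claim.

**Step 3: Exponential tilts.** Regard $u\in\mathbb R^A$ as an element of $\mathbb R^S$ with zero $C$-part. Since $\beta$ is bounded and $f$ is Lipschitz,
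$$N^{-2}(c_{Nu}+c_{-Nu}-2c_0)\to\big(0,|\nabla(u\cdot g)|^2\big)$$
uniformly. For the unit vectors $e_i$, $i\in A$, the Arzelà–Ascoli theorem gives a subsequence along which
$$(2N)^{-1}(c_{-Ne_i}-c_{Ne_i})\to(\nabla g_i,\ Lg_i+q_i)$$
boundedly and pointwise. Here $q_i$ is the bounded continuous limit of
$$\tfrac12\big(\beta(Ne_i,\cdot)+\beta(-Ne_i,\cdot)\big)\cdot\nabla g_i+(2N)^{-1}\big(f(Ne_i)-f(-Ne_i)\big)\cdot g.$$
For $\theta\in\mathbb C^A$, define
$$\hat c_\theta=\Big(\nabla(\theta\cdot g^A),\ L(\theta\cdot g^A)+\theta\cdot q+\tfrac12\nabla(\theta\cdot g^A)\cdot\nabla(\theta\cdot g^A)\Big).$$
By these limits and polarization, $\hat c_\theta$ is a bounded pointwise limit of complex linear combinations of the differences $c_u-c_0$, $u\in\mathbb R^A$. Thus $(\hat c_\theta,\hat c_\theta)$ is a limit of directions in the affine hull of $M_0$. Likewise, $(\hat c_\theta,\hat c_{\theta'})$ is a limit of directions in that of $M_1$.

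Fix points $p_1,\dots,p_J\in\mathbb R^C$ and real polynomials $\lambda_1(t),\dots,\lambda_J(t)$ with sum one. If $C=\emptyset$, take $J=1$. A *schedule* is a step function $\sigma=(a,\theta):[0,T]\to\mathbb R^A\times\mathbb C^A$. Its control is
$$c^\sigma_t=\sum_j\lambda_j(t)\,c_{(a_t,p_j)}+\hat c_{\theta_t}.$$
Approximating the $\lambda_j$ by step functions with sum one and using Step 2, we find that
$$\sigma=\sigma'\text{ on }[0,s]\quad\Longrightarrow\quad(c^\sigma,c^{\sigma'})\text{ is balanced.}\tag{7}$$

Let $b$ be the first component of $c^{(a,0)}$, and set
$$\xi_t=g^A(Y_t)-g^A(Y_0)+\int_0^t(q-Dg^A\,b_r)(Y_r)\,dr.$$
This process is bounded. Expanding the weights and using Itô's formula gives
$$\Lambda(c^{(a,\theta)})=\Lambda(c^{(a,0)})\exp\int_0^T\theta_t\cdot d\xi_t.\tag{8}$$

**Step 4: Some continuation has nonzero weight.** Let $\sigma=(a,\theta)$ be a schedule with $\theta=0$ near time zero. We claim that some schedule $\sigma'$, equal to $\sigma$ on $[0,s]$, satisfies $\Psi_1(c^{\sigma'})\ne0$.

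Call $r\in(0,s]$ *null* if $\Psi_1(c^{\sigma'})=0$ for every $\sigma'$ equal to $\sigma$ on $[0,r]$. Suppose that $r'$ is null and that $\sigma$ is constant on $(r,r')$, where $0<r<r'$. We show that $r$ is null.

Take any continuation of $\sigma|_{[0,r]}$, with switching times $t_2<\dots<t_k$ after $r$. Insert a first interval $(r,t_1)$ on which it takes the value of $\sigma$ on $(r,r')$. By Lemma A.1, the resulting $\Psi_1$ is analytic on the connected set $r<t_1<\dots<t_k<T$. It vanishes on the open subset $t_1>r'$, which is nonempty because $r'\le s<T$. So it vanishes identically. Letting $t_1\downarrow r$ shows that $r$ is null.

If $s$ were null, finitely many repetitions would give a null time $r$ with $\theta=0$ on $[0,r]$. This is impossible, because $c^{(a,0)}$ is real and so $\Psi_1(c^{(a,0)})>0$.

**Step 5: The past of the outcome is independent of the input.** Fix a step function $a$. Let $\mathbb E_*$ denote expectation under the probability measure with weight proportional to $\kappa\Lambda(c^{(a,0)})$. Take a real step function $\theta$ that vanishes near zero, and put $\Xi=\int_0^T\theta\cdot d\xi$. This variable is bounded. For $\varphi$ as in (6), equation (8) gives
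$$R(\zeta):=\frac{\Psi_\varphi(c^{(a,\zeta\theta)})}{\Psi_1(c^{(a,\zeta\theta)})}=\frac{\mathbb E_*[\varphi e^{\zeta\Xi}]}{\mathbb E_*[e^{\zeta\Xi}]}.$$

Given $\zeta_0\in\mathbb C$, choose $\sigma'$ for the schedule $(a,\zeta_0\theta)$ by Step 4. Let $\sigma'_\zeta$ equal $(a,\zeta\theta)$ on $[0,s]$ and $\sigma'$ afterwards. By (7),
$$R(\zeta)=\Psi_\varphi(c^{\sigma'_\zeta})\big/\Psi_1(c^{\sigma'_\zeta})$$
as meromorphic functions. The denominator does not vanish at $\zeta_0$. Hence $R$ is entire, and by Lemma 3.2 it is constant. In particular,
$$\mathbb E_*[\varphi e^{\Xi}]=\mathbb E_*[\varphi]\,\mathbb E_*[e^{\Xi}].$$

By uniqueness of Laplace transforms, $Y^B_{[0,s]}$ is independent of every finite family of increments of $\xi$ between positive times. Since $\xi$ is continuous and $\xi_0=0$, it is independent of $\xi$. The measure is equivalent to the reference measure, so Lemma 3.3 applies to each $g_i$, $i\in A$. Thus $Y^B_{[0,s]}$ is independent of $g^A(Y)_{[0,T]}$. Equivalently,
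$$\Psi_{\varphi\psi}(c)\Psi_1(c)=\Psi_\varphi(c)\Psi_\psi(c)\tag{9}$$
for $c=c^{(a,0)}$ and all bounded measurable functionals $\varphi$ of $Y^B_{[0,s]}$ and $\psi$ of $g^A(Y)$.

**Step 6: The whole interval.** Let $z$ be a step function, and let $p_j$ be the values of $z^C$. Choose polynomials $\lambda_j$ with sum one that converge boundedly and almost everywhere to $1_{\{z^C_t=p_j\}}$, for example Bernstein polynomials. By (W1), equation (9) holds for $c=c[z]$.

Now choose times $0<t_1<\dots<t_k<T$ that include the jump times of $z$. For bounded measurable $F_j,G_j$, put
$$\varphi=\prod_jF_j(Y^B_{t_j}),\qquad\psi=\prod_jG_j\big(g^A(Y_{t_j})\big).$$
Move these times while keeping the successive values of $z$ fixed. By Lemma A.1, both sides of (9) are analytic in $(t_1,\dots,t_k)$. They agree when $t_k<s$, so they agree everywhere. By a monotone class argument, (9) holds for all bounded functionals $\varphi$ of $Y^B_{[0,T]}$.

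By (W1), it extends to continuous $z$ with endpoints $x_0,x_T$. By (3), it then says that $Y^B$ and $g^A(Y)$ are independent under $P^z$. By (4), passing to $Q^z$ reweights only $g^A(Y)$. This preserves both the independence and the law of $Y^B$. Since $x_0$ and $x_T$ were arbitrary, part 1 follows.

**The converse.** Suppose that $C$ contains no descendant of $A$. Under $\mathrm{do}(X^A=a)$, the solution $X^C$ does not depend on $a$, and $X^B_{[0,s]}$ depends on $a$ only through $a_{[0,s]}$. So the law of $Y^B_{[0,s]}$ under $Q^z$ depends only on $(z^A_{[0,s]},z^C)$. If $P^z_B=Q^z_B$, the same is true under $P^z$, which is (2). ∎

### A.5 Proofs of Corollary 3.4 and Proposition 3.5

**Proof of Corollary 3.4.** Statement 3 implies statement 2 by Theorem 3.1, and statement 2 implies statement 1.

Assume statement 1, and put $T=s+h$. By Theorem 3.1, $Y^B$ and $g^A(Y)$ are independent on $[0,T]$ under $Q^a$. As $C=\emptyset$, the density of $Q^a$ is the weight of the control $(\beta(a_t,\cdot),0)$, and these laws are consistent across horizons. By (W1), the independence also holds for step functions $a$.

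Apply Lemma A.1 to these controls on any longer interval $[0,T']$. As in Step 6, the factorization at finitely many times extends from $t_k<T$ to $t_k<T'$, and then to continuous $a$. By (4), the effect is unconfounded on $[0,T']$. Shorter intervals follow by restricting the independence and applying (4). This proves statement 3.

If in addition $Q^a_B$ did not depend on $a$, then neither would $P^a_B$. The processes $X^A$ and $X^B$ would be independent, and the reverse statement would hold at every cut. Finally, $Q^a_B$ can depend on $a$ only if some node of $A$ is an ancestor of $B$. ∎

**Proof of Proposition 3.5.** By Girsanov's theorem and Pinsker's inequality, the law of $X_{[0,T]}$ is continuous in total variation as a function of the parameters. So is $Q^a$ for each $a$. Convergence of joint laws in total variation implies convergence of their conditional kernels in mean total variation. Hence bias and dep are continuous on the compact parameter set.

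By Theorem 3.1, they have the same zeros. So dep has a positive lower bound $\delta$ on the compact set $\{\mathrm{bias}\ge\varepsilon\}$, which we may assume nonempty.

Since dep depends only on the observed law, the two hypotheses give disjoint compact sets of observed laws. Let $\eta>0$ be their distance in total variation, taken as a supremum over events. Choose a finite $\eta/8$-net in each set. For every pair of net points from different sets, choose an event whose probabilities differ by at least $\eta$.

Accept $\mathrm{bias}=0$ if some net point of that hypothesis matches the empirical frequencies of all these events within $\eta/2$. The decision is correct whenever all frequencies are within $\eta/4$ of their true values. If there are $J$ events, Hoeffding's inequality bounds either error probability by $2Je^{-N\eta^2/8}$. ∎

### A.6 Proof of Proposition 4.1

We have $d\Sigma=dW^2+dW^3$. Put
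$$\pi_t=\operatorname{Var}(\Sigma_t\mid X^1_{[0,t]}),\qquad k_{r,t}=\operatorname{Cov}(X^2_r,\Sigma_t\mid X^1_{[0,t]})\quad(r\le t).$$
The Kalman–Bucy equations give
$$\dot\pi_t=2-2\pi_t^2,\qquad\frac d{dt}k_{t,t}=1-\pi_t-2\pi_tk_{t,t},\qquad\partial_tk_{r,t}=-2\pi_tk_{r,t}.$$
Since $\pi_0=1$ and $k_{0,0}=0$, we get $\pi\equiv1$ and $k\equiv0$. By Gaussianity, $X^2_{[0,s]}$ is independent of $\Sigma_s$ given $X^1_{[0,s]}$. The later increments of $X^1$ are functions of $\Sigma_s$ and later Brownian increments. This proves the first statement.

For the second, let $\pi'_t=\operatorname{Var}(X^3_t\mid X^2_{[0,t]})>0$. The same filtering equations give
$$\operatorname{Cov}(X^3_r,X^3_s\mid X^2_{[0,s]})=\pi'_r\exp\int_r^s(1-\pi'_t)\,dt>0.$$
Integrating over $r$ shows that $\operatorname{Cov}(X^1_s,\Sigma_s\mid X^2_{[0,s]})>0$. Since $\Sigma$ is a martingale,
$$\operatorname{Cov}\big(X^1_s,\,X^2_{s+h}-X^2_s\mid X^2_{[0,s]}\big)=-h\operatorname{Cov}(X^1_s,\Sigma_s\mid X^2_{[0,s]})\ne0 .$$
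So the reverse independence fails for all $s,h>0$. ∎
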